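\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bf Time Synchronization with Size-Independent Neighbor Error for Bounded-Degree Two-Way Networks with Random Delays, Noise and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed broadcast algorithm is proposed whose error between neighboring clocks has a bound independent of the network size. The main setting is a connected network of bounded degree with two-way links, Poisson broadcasts, random dropouts, bounded random delays and bounded measurement noise. The drifts are constant or stationary and differ by at most two percent, neighbors start with close offsets, and bounds on these quantities are known. It is proved that the error on a given link at a given time has an exponential tail and a bounded mean square, uniformly over all times and all such networks. The corrected clocks are continuous and never run slower than the local oscillators. The logarithmic growth with the diameter that an adversary can force is thus absent in this model. The proof starts from a deterministic bound on the fraction of time during which a link has a large error. Stationarity alone turns this fraction into a probability at every fixed time. For exact readings, short delays and initial offsets of the order of the delay uncertainty, lower bounds show that the order of the error is optimal. The mean square bound extends to one-way links if they have short return paths and the drifts are close enough. For general strongly connected networks, no size-independent bound exists.
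\end{abstract}

\section{Introduction}

Slotted channel access, duty cycling and local data fusion all require nearby nodes to agree on time. Consensus algorithms provide such agreement without a leader or a routing tree \cite{scfi,he,tian}. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} treated a demanding version of the problem, with broadcasts at Poisson instants, dropouts, bounded random delays and noisy clock readings. For constant drifts and any directed graph with a spanning tree, they showed that the corrected clocks stay within a bounded distance of each other. The variant of their algorithm that achieves this makes the corrected drifts agree faster than $1/t$, and its memory grows without bound. The constants come from a Lyapunov equation for the whole network, and scalability is assessed by simulation. This raises the question studied here: can the error between two neighbors be bounded by \emph{one constant for all network sizes and all times}?

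The worst-case theory suggests that it cannot. Suppose that clocks must advance at a rate bounded away from zero. Fan and Lynch \cite{fl} proved that an adversary controlling delays and drifts can then force an error $\Omega(\log D/\log\log D)$ between neighbors, where $D$ is the diameter; see also \cite{mt}. Lenzen, Locher and Wattenhofer \cite{llw} showed that the exact order is $\log D$. A constant is attainable if clocks may be slowed by a factor depending on $D$ \cite{pb}. Recently Lenzen \cite{lenzen} obtained the bound $O(\varepsilon+\varepsilon'\log D)$ when measurement errors have size $\varepsilon$ but vary by only $\varepsilon'$ over the relevant time scale. This is close to constant for stable links, but the logarithm remains whenever $\varepsilon'>0$.

Less is known for random disturbances. With independent jitter, flooding from a reference node gives errors of order about $\sqrt D$ \cite{lsw}. Linear consensus on lattices has bounded local error under white noise, without persistent unknown drifts \cite{bjmp}. Exponential tails of the neighbor error have been observed, but not proved, for a particular pulse distribution grid \cite{trix}.

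In this paper we answer the question affirmatively for two-way networks of bounded degree, under the random communication model of \cite{ssj}. We assume known bounds on drifts, delays, noise and initial offsets between neighbors. The drifts may be any stationary processes with relative spread $\rho\le1/50$. We propose an algorithm based on \emph{nested maximum and minimum consensus}. We prove (Theorem~\ref{th3}) that at any given time, with probability at least $1-e^{-x}$, the error between two given neighbors is at most
\[
C(1+x)\Big[\beta+\varepsilon+\rho\Big(\bar\delta+\frac{\ln(6\Delta)}{\lambda}\Big)\Big].
\]
Here $C$ is an absolute constant, $\beta$ bounds the initial error between neighbors, $\varepsilon$ the timing uncertainty of one packet, $\bar\delta$ the delay and $\Delta$ the degree, while each link delivers packets at rate at least $\lambda$. The nodes need no identifiers and no knowledge of the network size. To our knowledge, this is the first size-independent bound for general two-way networks with unknown drifts and fluctuating delays in which clocks keep a constant minimum rate.

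Two more general results lie behind this one. Theorem~\ref{th1} allows an adversary to choose delays and drifts within their bounds. For two-way links with bounded gaps between packets, it says that the \emph{fraction of time} during which a given link has a large error decays exponentially in the error, whatever the diameter. It therefore shows that the executions of \cite{fl,llw} can hold a link at its worst-case error only rarely. Theorem~\ref{th2} gives the same bound for the probability at each fixed time in \emph{any stationary environment}, with arbitrary correlations in space and time. Theorem~\ref{th4} gives lower bounds, and shows that the spanning tree assumption of \cite{ssj} is too weak for results of this kind.

Several ingredients are borrowed. The maximum rule goes back to Lamport \cite{lamport}. Slow and fast clock modes with a ladder of thresholds come from \cite{llw,ko}, and the potential functions used there to analyze the global maximum of the error suggested our state variables. We use a two-sided reflection formula of the type in \cite{klrs}, and we compare starting times in the manner of Loynes \cite{loynes}. The geometric decay over successive levels resembles the John--Nirenberg inequality \cite{jn}. The new elements are the algorithm, the reduction of its network dynamics to scalar inequalities at a single node, and the resulting time-fraction and fixed-time bounds.

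\section{Synchronization Algorithm}

\subsection{Time and Network Models}

The network is a finite directed graph $\mathcal G=(\mathcal N,\mathcal E)$. An arc $(j,i)$ means that $i$ can hear $j$. We write $d(j,i)$ for the length of a shortest path from $j$ to $i$, and $D$ for the diameter. At absolute time $t$, the clock of node $i$ reads
\begin{equation}\label{clock}
\tau_i(t)=H_i(t)+\xi_i(t),\qquad H_i(t)=\beta_i+\int_0^t\alpha_i(t')\,dt',
\end{equation}
with \emph{drift} $\alpha_i(t)$, \emph{offset} $\beta_i$ and \emph{measurement noise} $\xi_i(t)$. Constant $\alpha_i$ gives the clock model of \cite{ssj}. From time $0$ on, the nodes broadcast at instants they do not control. A broadcast heard by a particular out-neighbor is called a \emph{packet}. We use the following assumptions.

\medskip
(A1) $\mathcal G$ is strongly connected, and $d(i,j)\le\ell$ for every arc $(j,i)$.

(A2) $1\le\alpha_i(t)\le1+\rho$ with $0<\rho\le1/50$, and $|\xi_i(t)|\le\bar\xi$. Every delay lies in $[\delta_0,\delta_0+\varepsilon_0]$, where $\delta_0\ge0$. Each bounded time interval contains finitely many packets.

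(A3) $|\beta_i-\beta_j|\le\beta$ for every arc $(j,i)$.
\medskip

The nodes know the constants in (A1)--(A3). The main case is $\ell=1$, in which all links are two-way, although the two directions may have different delays and losses. The lower bound $1$ on the drifts only fixes the unit of time. Some condition like (A3) is necessary for a bound that holds from $t=0$; Corollary~\ref{cor2} treats arbitrary offsets.

\subsection{Nested Clock Algorithm}

There are two design parameters: a \emph{speed-up} $\mu\in[50\rho,1]$ and a \emph{nominal time per hop} $T>0$. Put
\begin{equation}\label{par1}
\varepsilon=\varepsilon_0+5\bar\xi,\quad \bar\delta=\delta_0+\varepsilon,\quad r=(1+\mu)\rho,\quad m=\mu+r,\quad \theta=\frac{25\rho}{\mu},
\end{equation}
\begin{equation}\label{par2}
\omega=\varepsilon+m\bar\delta,\quad \kappa=mT+2\omega,\quad \kappa_0=\beta+\kappa,\quad \kappa_s=\ell(\kappa_{s-1}+\kappa)\ \ (s\ge1).
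\end{equation}
Thus $1+m=(1+\mu)(1+\rho)$, $r\le2\rho\le\mu/25$ and $\theta\le1/2$. For two-way links, $\kappa_s=\beta+(s+1)\kappa$.

Each node keeps auxiliary clocks $x^0,x^1,x^2,\ldots$, called \emph{levels}. Initially all of them equal its local time. They remain nested,
\begin{equation}\label{nest}
x^1\le x^3\le x^5\le\cdots\le x^4\le x^2\le x^0,
\end{equation}
and all but finitely many of them coincide (Lemma~\ref{lm1}). Their eventual common value is the \emph{corrected time}.

When local time advances by $h$ and no packet takes effect, the node sets $x^0\leftarrow x^0+h$ and then, for $s=1,2,\ldots$ in turn,
\begin{equation}\label{free}
x^s\leftarrow
\begin{cases}
\max\{x^s+h,\ x^{s-1}\}, & s\text{ even},\\
\min\{x^s+(1+\mu)h,\ x^{s-1}\}, & s\text{ odd},
\end{cases}
\end{equation}
where $x^{s-1}$ is the value already updated. When a packet with levels $w^0,w^1,\ldots$ takes effect, the node sets, for all $s\ge0$,
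\begin{equation}\label{pack}
x^s\leftarrow
\begin{cases}
\max\{x^s,\ w^s+\delta_0-\kappa_s\}, & s\text{ even},\\
\min\{x^s,\ w^s+\delta_0+\kappa_s\}, & s\text{ odd}.
\end{cases}
\end{equation}
The second argument in \eqref{pack} is the \emph{offer} of the packet to level $s$. The two rules define the levels as functions of local time, which we take to be left-continuous. Algorithm~\ref{alg1} specifies how noisy readings are used.

\begin{algorithm}
\caption{\textit{AlgNested}, executed by every node}
\label{alg1}
\begin{algorithmic}
\STATE Let all levels equal the local time until the first packet takes effect
\LOOP
\IF{a packet arrives}
\STATE Read the local time $\tau$ and schedule the packet to take effect at local time $\tau+3\bar\xi$
\ENDIF
\IF{a broadcast is due or the corrected time is requested}
\STATE Read the local time $\tau$
\STATE Evaluate the levels at $\tau$ by \eqref{free} and \eqref{pack}, using the packets scheduled strictly before $\tau$
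\STATE Find the least $N\ge0$ with $x^{2N}=x^{2N+1}$
\STATE Broadcast $(x^0,\ldots,x^{2N})$, or output $x^{2N}$, respectively
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{remark}
Level $0$ is maximum consensus. It keeps neighbors close for most of the time, but it can make very large jumps. Level $1$ follows such a jump gradually, by running fast. Drift accumulates between nodes while it does so, and minimum consensus removes that error by downward jumps whose total size is smaller by a factor of about $\rho/\mu$. Level $2$ follows those jumps by running slowly, and so on. Deep levels are therefore rarely active.
\end{remark}

\begin{remark}
A packet arriving at absolute time $\bar t$ is scheduled no earlier than local time $H_i(\bar t)+2\bar\xi$. Hence every packet needed for an evaluation has already arrived. After a reading $\tau$, no later reading is below $\tau-2\bar\xi$, so packets scheduled before that value can be absorbed permanently. Besides its levels, a node needs only the packets of the last $7\bar\xi$ time units.
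\end{remark}

\subsection{Global Model}

Let $x_i^s(t)$ and $L_i(t)$ be level $s$ and the corrected time of node $i$ at local time $H_i(t)$. Let $N_i(t)$ be the corresponding value of $N$. The corrected time has slope at most $1+\mu\le2$ in local time, so the output obtained from a noisy reading differs from $L_i(t)$ by at most $2\bar\xi$. We state all results for $L_i$.

We describe a packet on the arc $(j,i)$ by two absolute times. Its \emph{sending time} $a$ is such that $H_j(a)$ is the sender's reading. Its \emph{effect time} $b$ is such that $H_i(b)$ is the local time for which it is scheduled. The packet carries $x_j^s(a)$, $s\ge0$. The time $a$ is within $\bar\xi$ of the actual broadcast, and $b$ is between $\bar\xi$ and $4\bar\xi$ after the actual arrival. Therefore
\begin{equation}\label{ab}
\delta_0\le b-a\le\bar\delta,
\end{equation}
and the noise has been absorbed into the delays.

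Drifts and packets are regarded as given on the whole time axis, subject to (A2) and \eqref{ab}. Together they form the \emph{environment}. The \emph{execution started at $t_0$} has $x_i^s(t)=\beta_i+t$ for $t\le t_0$. From $t_0$ on, it follows \eqref{pack}, and \eqref{free} with the increments of $H_i$. Unless stated otherwise, $t_0=0$. By Lemma~\ref{lm1}d), packets with $a\le\bar\delta$ then change nothing. So this execution agrees with the actual one for $t\ge0$, however the packets of the fictitious past are chosen.

The two parities become symmetric in the variables
\begin{equation}\label{y}
y_i^s(t)=x_i^s(t)-t\quad(s\text{ even}),\qquad y_i^s(t)=(1+m)t-x_i^s(t)\quad(s\text{ odd}).
\end{equation}

It remains to measure the irregularity of communication. A \emph{$\nu$-chain from $j$ to $i$ in $[t',t)$} is a sequence of $\nu$ packets along a walk from $j$ to $i$ with
\[
t'\le a_1\le b_1<a_2\le b_2<\cdots<a_\nu\le b_\nu<t.
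\]
Let $X_i(t)$ be the least $X\ge0$ such that, for every $j\ne i$, there are a $d(j,i)$-chain from $j$ to $i$ in $[t-d(j,i)T-X,t)$ and a $d(i,j)$-chain from $i$ to $j$ in $[t-d(i,j)T-X,t)$. Define the \emph{gap penalty}
\begin{equation}\label{gamma}
\gamma_i(t)=\sup_{t'\le t}\,[\,2mX_i(t')-r(t-t')\,].
\end{equation}
It depends on the packet times only. We always take environments with $\gamma_i(0)<\infty$; a periodic fictitious past is enough for this. Since $X_i(t+h)\le X_i(t)+h$ for $h\ge0$, the function $\gamma_i$ is then finite and Lipschitz, with $-r\le\dot\gamma_i\le2m$. We speak of \emph{bounded gaps} if every arc carries a packet with $t-T\le a\le b<t$ for every $t$. In that case $X_i=\gamma_i=0$.

\section{Error Analysis}

\subsection{Preliminaries}

Assumptions (A1)--(A3) hold throughout this subsection. All proofs are in the Appendix.

\begin{lemma}\label{lm1}
The execution started at $t_0$ has the following properties.
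\begin{enumerate}[a)]
\item The order \eqref{nest} holds, $N_i$ is bounded on bounded intervals, and $L_i$ is continuous, with slope $1$ or $1+\mu$ in local time after $t_0$.
\item $\beta_i+t\le x_i^s(t)\le\beta_i+t+\rho(t-t_0)^+$ for all $i,s,t$.
\item Replacing $t_0$ by $t_0-h$, $h\ge0$, increases every $x_i^s(t)$ by an amount in $[0,\rho h]$.
\item A packet from $j$ with $a\le t_0+\bar\delta$, whose entries are within $\rho\bar\delta$ of $\beta_j+a$, changes no level.
\end{enumerate}
Moreover, on the whole time axis:
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $y_i^s(t)\ge mt-y_i^{s-1}(t)$ for $s\ge1$, and $y_i^s(t)\le y_i^{s-2}(t)$ for $s\ge2$. When the first inequality is an equality, level $s$ is said to be \emph{in contact}.
\item $y_i^s$ is nondecreasing. Between packets its rate is at most $m$, and at most $r$ when $s=0$ or the level is not in contact.
\item A packet from $j$ replaces $y_i^s(b)$ by the maximum of this value and an offer lying within $\omega$ of $y_j^s(a)-\kappa_s$.
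\end{enumerate}
\end{lemma}

In particular, the corrected clocks have rates in $[1,1+m]$ and stay in the same envelope $[\beta_i+t,\beta_i+(1+\rho)t]$ as the local clocks. By (P2) and (P3), a $\nu$-chain from $j$ to $i$ in $[t',t)$ gives
\begin{equation}\label{chain}
y_i^s(t)\ge y_j^s(t')-\nu(\kappa_s+\omega).
\end{equation}

From now on fix a node $i$, and write $X=X_i$ and $\gamma=\gamma_i$. The widths of its nested intervals are
\[
g_k(t)=x_i^{2k}(t)-x_i^{2k+1}(t)=y_i^{2k}(t)+y_i^{2k+1}(t)-mt,\qquad g_0\ge g_1\ge\cdots\ge0 .
\]
They control the error between $i$ and every other node.

\begin{lemma}\label{lm2}
For all $j$, all $t$ and all $s\ge2$,
\begin{equation}\label{space}
y_j^s(t)\le y_i^{s-2}(t)+d(j,i)(\kappa_{s-1}-\omega)+mX(t).
\end{equation}
Consequently, for every $k\ge0$,
\begin{equation}\label{skew}
|L_j(t)-L_i(t)|\le g_k(t)+d(j,i)\kappa_{2k+2}+mX(t).
\end{equation}
\end{lemma}

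The next step removes the network from the problem. For $s\ge2$, let $\underline y^s(t)=mt-y_i^{s-1}(t)$ and
\begin{equation}\label{ybar}
\bar y^s(t)=\inf_{t_1\le t}\ \max\Big\{y_i^{s-2}(t_1)+2r(t-t_1),\ \sup_{t_1\le t'\le t}\big[\underline y^s(t')+2r(t-t')\big]\Big\}.
\end{equation}
This is the path of a point that moves at speed $2r$ and is confined between the two barriers in (P1). It involves node $i$ only.

\begin{lemma}\label{lm3}
Let $s\ge2$.
\begin{enumerate}[a)]
\item $\underline y^s\le\bar y^s\le y_i^{s-2}$. The function $\bar y^s$ is nondecreasing and $m$-Lipschitz, and its derivative is at most $2r$ almost everywhere on $\{\bar y^s>\underline y^s\}$.
\item $y_i^s(t)\le\bar y^s(t)+\gamma(t)$ for all $t$.
\end{enumerate}
\end{lemma}

Part b) says that all packets from the rest of the network, however large it is, add no more to a level than a small drift and the gap penalty. For $k\ge1$ define
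\begin{equation}\label{qZ}
q_k(t)=\big(\bar y^{2k}(t)+\bar y^{2k+1}(t)-mt\big)^+,\qquad
Z_k(t)=\max_{\nu\ge k}\big(q_\nu(t)+q_{\nu+1}(t)-4\gamma(t)\big)^+ .
\end{equation}
The $Z_k$ serve as Lyapunov functions. Summing two consecutive terms prevents the gap penalty from accumulating over the levels.

\begin{lemma}\label{lm4}
The functions $q_k$ and $Z_k$ are locally Lipschitz and vanish for $t\le t_0$. They satisfy
\begin{equation}\label{qg}
g_k-2\gamma\le q_k\le g_{k-1},\qquad Z_{k+1}\le Z_k\le2g_0,
\end{equation}
and $Z_k(t)=0$ implies $g_k(t)\le6\gamma(t)$. Almost everywhere, $\dot q_k\le2r$ and
\begin{equation}\label{drift}
\dot Z_k\le8r\,I\{Z_k>0\}-(m-2r)\,I\{Z_{k+1}>0\},
\end{equation}
where $I\{\cdot\}$ is the indicator function.
\end{lemma}

Finally, let $S_i(t)=\min\{k\ge1:Z_k(t)=0\}$. It is finite by \eqref{qg} and Lemma~\ref{lm1}a).

\subsection{Arbitrary Delays and Drifts}

\begin{theorem}\label{th1}
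Let (A1)--(A3) hold. Then for all nodes $i,j$ and all $t\ge0$,
\begin{equation}\label{main}
|L_j(t)-L_i(t)|\le d(j,i)\,\kappa_{2S_i(t)+2}+7\gamma_i(t).
\end{equation}
For every $k\ge1$, the set $\{t'\in[0,t]:S_i(t')>k\}$ has Lebesgue measure at most $\theta^{k-1}t$.
\end{theorem}

\begin{remark}
Take two-way links and bounded gaps. Then the error on a given link exceeds $\beta+(2k+3)\kappa$ during at most a fraction $\theta^{k-1}$ of any interval $[0,t]$. Neither the diameter nor the degree enters, and the adversary may be adaptive. This is consistent with \cite{fl,llw}, where a long preparation produces a large error on one link for a short time.
\end{remark}

\subsection{Stationary Delays and Drifts}

A random environment is \emph{stationary} if the joint law of all drifts and all packets is invariant under time shifts. The offsets $\beta_i$ are fixed. The state of the algorithm is not stationary, because it starts at time $0$. Nevertheless, no transient has to be excluded.

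\begin{theorem}\label{th2}
Let (A1)--(A3) hold, and let the environment be stationary, with $\gamma_i(0)<\infty$ with probability one. Then, for every $t\ge0$ and $k\ge1$,
\[
P\{S_i(t)>k\}\le\theta^{k-1}.
\]
\end{theorem}

\begin{remark}
No independence or mixing is required, and delay errors need not have zero mean. Arbitrary constant drifts and arbitrary constant delay asymmetries are stationary, so they are covered.
\end{remark}

\subsection{Broadcast Gossip}

We now specialize to the communication model of \cite{ssj}.

\medskip
(A4) Node $j$ broadcasts at the points of a Poisson process of rate $\lambda_j$, independently of the other nodes. Each broadcast has a mark consisting of the set of out-neighbors that hear it, its delays and its reading errors. The marks are independent of each other and of the broadcast times, and are identically distributed for each sender. On every arc $(j,i)$, the reception probability $p_{ij}$ satisfies $\lambda_jp_{ij}\ge\lambda>0$. All in- and out-degrees are at most $\Delta$. The drifts are constant, or form a jointly stationary process independent of the broadcasts and marks. The algorithm uses
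\[
T=2\bar\delta+\frac2\lambda\ln(6\Delta).
\]

Extending the marked Poisson processes to negative times gives a stationary environment. Its gaps are unbounded, and in a large network some link is nearly always in a long outage. The gap penalty at a given node is still small.

\begin{lemma}\label{lm5}
Under (A1), (A2) and (A4), for all $i$, $t$ and $x\ge0$,
\[
P\Big\{\gamma_i(t)>\frac{2m}{\lambda}(1+2x)\Big\}\le\Big(1+\frac{4m}{r}\Big)e^{-x}.
\]
\end{lemma}

\begin{theorem}\label{th3}
Let (A1)--(A4) hold, and put $\sigma=\beta+\varepsilon+\rho T$.
\begin{enumerate}[a)]
\item Let $\ell=1$ and $\mu=50\rho$. There is an absolute constant $C$ such that, for all nodes $i,j$, all $t\ge0$ and all $x\ge0$,
\begin{align*}
P\big\{|L_v(t)-L_i(t)|>C(1+x)\,\sigma\,d(v,i)\ \text{for some }v\in\mathcal N\big\}&\le e^{-x},\\
E\big\{(L_j(t)-L_i(t))^2\big\}&\le C\sigma^2d(j,i)^2,\\
P\{N_i(t)>C(1+x)\}&\le e^{-x}.
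\end{align*}
\item Let $\ell\ge1$, $\rho\le1/(50\ell^4)$ and $\mu=50\ell^4\rho$. Then the mean square bound in a) holds with a constant that depends only on $\ell$.
\end{enumerate}
\end{theorem}

\begin{remark}
The last inequality in a) bounds the expected number of reals needed for the levels of a node by an absolute constant. The error bounds concern a given node at a given time. For the maximum over all links of a network with $n$ nodes, the union bound gives the order $\sigma\log n$.
\end{remark}

\begin{remark}
In \cite{ssj}, bounded error is a consequence of fast drift consensus. \textit{AlgNested} does not estimate drifts, and its corrected rates need not converge. This is why it tolerates drifts that vary forever. On a fixed network with constant drifts, an estimating algorithm may eventually be more accurate.
\end{remark}

\subsection{Special Cases}

The same algorithm also has a worst-case guarantee of the form known from \cite{llw,ko}.

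\begin{corollary}\label{cor1}
Let (A1)--(A3) hold with $\ell=1$ and bounded gaps. Then, for all $i,j$, $t\ge0$ and $k\ge1$,
\[
|L_j(t)-L_i(t)|\le d(j,i)\,\kappa_{2k+2}+2D\kappa_1\theta^{k-1}.
\]
In particular, neighbors always differ by $O\big(\beta+\kappa(1+\log_{1/\theta}D)\big)$.
\end{corollary}

Initial offsets do not affect the long-run behavior.

\begin{corollary}\label{cor2}
Let (A1) and (A2) hold, and let every arc carry infinitely many packets after time $0$. Let the offsets be arbitrary, and run the algorithm with $\beta=0$. Then, for every $i$ and $k\ge1$, the set of times $t\ge0$ at which
\[
|L_j(t)-L_i(t)|>d(j,i)\kappa_{2k+2}+7\gamma_i(t)\quad\text{for some }j
\]
has upper density at most $\theta^{k-1}$.
\end{corollary}

\section{Lower Bounds}

In this section readings are exact, there are no dropouts, and all nodes broadcast at Poisson rate $\lambda$. Drifts and delays are constant in time. Consider any algorithm whose messages and outputs are functions of the current reading, the readings at past broadcasts and arrivals, and the received messages. These functions may depend on the graph, on node identities and on independent random bits. Call the algorithm \emph{admissible} if:

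\medskip
(V1) $L_i(t')-L_i(t)\ge(t'-t)/2$ whenever $t'\ge t\ge0$;

(V2) when all clocks equal $\alpha t$ for one $\alpha\in[1,1+\rho]$ and all delays equal $\delta_0$, every node outputs $\alpha t$.
\medskip

\textit{AlgNested} satisfies (V1) by Lemma~\ref{lm1}. It satisfies (V2) because $\kappa_s\ge\rho\delta_0$, so that no packet changes a level in that situation.

\begin{theorem}\label{th4}
For every admissible algorithm, each of the following holds for some drifts, delays and offsets satisfying (A2) and (A3).
\begin{enumerate}[a)]
\item On two linked nodes, for every $x\ge0$, the error at time $x/(2\lambda)$ is at least $\rho x/(2\lambda)$ with probability at least $e^{-x}$.
\item Given $t\ge0$, if $\varepsilon_0\le\min\{\beta,1/\lambda\}$, the root mean square error of two linked nodes at time $t$ is at least $\varepsilon_0/7$.
\item Given $t\ge1/\lambda$, some link of some two-way path has root mean square error at least $\rho/(20\lambda)$ at time $t$.
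\item Given an integer $\ell\ge1$, there is a graph with $2\ell+1$ nodes and in- and out-degrees at most $2$, satisfying (A1), in which some arc has root mean square error at least $\rho\ell/(20\lambda)$ at time $\ell/(8\lambda)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\Delta\ge2$, and let $\bar\xi=0$, $\beta=\varepsilon_0$ and $\bar\delta\le1/\lambda$. Then $\sigma=O(\varepsilon_0+\rho/\lambda)$. By Theorem~\ref{th3}a) and parts b) and c), the minimax root mean square error between neighbors, over all two-way networks of degree at most $\Delta$, is
\[
\Theta(\varepsilon_0+\rho/\lambda)\qquad\text{at every time }t\ge1/\lambda .
\]
By a) and b), two isolated nodes already suffer an error of this order at some time. Part a) also shows that a tail bound uniform in time cannot decay faster than exponentially. Part d) shows that strong connectivity alone allows an error linear in the number of nodes.
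\end{remark}

\section{Conclusion}

With bounded stationary delays, noise and drifts, and close initial offsets, neighbors in a bounded-degree two-way gossip network can be synchronized with an error bound that does not grow with the network. The reason is a deterministic property of nested maximum and minimum consensus: each further pair of levels is needed for a geometrically smaller fraction of time. The constants have not been optimized. We have not treated unbounded noise or delays, faulty nodes, or unknown bounds in (A2). We also do not know whether the factor $\ln(6\Delta)$ is necessary, or the exact dependence on $\ell$.

\appendix

\section{Proof of Lemma~\ref{lm1}}

a) Apply \eqref{free} to nested levels and regard the result as a function of $h$. By induction on $s$, each level is continuous and piecewise linear, with slopes in $\{1,1+\mu\}$. Where level $s$ differs from level $s-1$, its slope is $1$ for even $s$ and $1+\mu$ for odd $s$. The slope bounds also show that steps of lengths $h_1$ and $h_2$ compose to a step of length $h_1+h_2$.

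For even $s\ge2$, the new $x^s$ is at least the new $x^{s-1}$, and both terms of the maximum are at most the new $x^{s-2}$. The odd case is symmetric, so \eqref{nest} is preserved. An equality $x^{2k}=x^{2k+1}$ persists, because level $2k$ has slope at most $1+\mu$.

Rule \eqref{pack} raises even levels and lowers odd ones. The offers to even levels decrease to $-\infty$ with $s$, and the offers to odd levels increase to $+\infty$. Hence \eqref{nest} is preserved, only finitely many levels change, and $L_i$ does not jump.

b) By \eqref{nest}, it suffices to bound level $0$ from above and level $1$ from below. Rule \eqref{free} preserves both bounds. Proceeding by induction over packets, and using (A3) and \eqref{ab}, the offer to level $0$ is at most
\[
\beta_j+a+\rho(a-t_0)^++\delta_0-\beta\le\beta_i+b+\rho(b-t_0)^+ .
\]
The offer to level $1$ is at least $\beta_j+a+\delta_0+\beta+\kappa\ge\beta_i+b$.

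c) By b), the claim holds for $t\le t_0$. From $t_0$ on, both executions apply the same rules at the same times. These rules are monotone in the own and the received levels, and they commute with adding one constant to all of them. So the claim persists.

d) The even offers are at most $\beta_j+a+\rho\bar\delta+\delta_0-\beta-\kappa\le\beta_i+b$. The odd offers are at least $\beta_j+a-\rho\bar\delta+\delta_0+\beta+2\kappa\ge\beta_i+b+2\rho\bar\delta$. Since $b-t_0\le2\bar\delta$, part b) shows that nothing changes. In particular, \eqref{pack} holds also for packets that take effect before $t_0$.

Property (P1) restates \eqref{nest}, and contact means $x_i^s=x_i^{s-1}$. Between packets, every level has rate in $[1,1+m]$ in absolute time. Level $0$, and any even level out of contact, has rate at most $1+\rho\le1+r$. An odd level out of contact has rate at least $1+\mu=1+m-r$. This gives (P2). In the variables \eqref{y}, the offer is
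\[
y_j^s(a)-\kappa_s-(b-a-\delta_0)\ \ (s\text{ even}),\qquad
y_j^s(a)-\kappa_s+(1+m)(b-a)-\delta_0\ \ (s\text{ odd}),
\]
and (P3) follows from \eqref{ab}.

\section{Proof of Lemma~\ref{lm2}}

Fix $t$. For each node $v$ put $c_v=t-d(v,i)T-X(t)$ and
\[
B_v(t')=y_i^{s-2}(t)+d(v,i)(\kappa_{s-2}+\omega)+m(t'-c_v)^+ .
\]
We claim that $y_v^s(t')\le B_v(t')$ for all $t'\le t$. For $t'\le c_v$, we have $y_v^s(t')\le y_v^{s-2}(c_v)$ by (P1) and (P2), and the claim follows from \eqref{chain}. After $c_v$, it is preserved between packets by (P2).

Consider the packets in the order of their effect times. For a packet on an arc $(u,v)$ we have $d(u,i)\le d(v,i)+1$ and $a\le b$. Hence $B_u(a)\le B_v(b)+\kappa_{s-2}+\omega+mT$. By (P3), its offer is at most $B_v(b)+\kappa_{s-2}+\kappa-\kappa_s\le B_v(b)$. This proves the claim. Taking $v=j$ and $t'=t$ gives \eqref{space}, because $\kappa_{s-2}+\omega+mT\le\kappa_{s-1}-\omega$.

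Now $L_j\le x_j^{2k+2}$ and $x_i^{2k}\le L_i+g_k$, so \eqref{space} with $s=2k+2$ bounds $L_j-L_i$. Likewise $L_j\ge x_j^{2k+3}$ and $x_i^{2k+1}\ge L_i-g_k$, so \eqref{space} with $s=2k+3$ bounds $L_i-L_j$. This gives \eqref{skew}.

\section{Proof of Lemma~\ref{lm3}}

a) Denote the maximum in \eqref{ybar} by $F(t_1,t)$. The choice $t'=t$ gives $\bar y^s\ge\underline y^s$. The choice $t_1=t$ and (P1) give $\bar y^s\le y_i^{s-2}$.

Let $h>0$. If $t_1\le t$, then $F(t_1,t+h)\ge F(t_1,t)\ge\bar y^s(t)$. If $t<t_1\le t+h$, then $F(t_1,t+h)\ge y_i^{s-2}(t_1)\ge y_i^{s-2}(t)\ge\bar y^s(t)$. So $\bar y^s$ is nondecreasing.

By (P2), $\underline y^s(t')\le\underline y^s(t)+m(t'-t)$ for $t'\ge t$. Split the supremum in $F(t_1,t+h)$ at $t$, use $2r\le m$, and take the infimum over $t_1\le t$. This gives
\[
\bar y^s(t+h)\le\max\{\bar y^s(t)+2rh,\ \underline y^s(t)+mh\},
\]
which implies both rate bounds.

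b) \emph{Step 1: tracing a value backwards.} Let $s\ge1$ and $t_1\le t$. We show that there are a node $j$, an integer $\nu\ge d(j,i)$ and a time $t_2\in[t_1,t]$ with
\begin{equation}\label{trace}
y_i^s(t)\le y_j^s(t_2)+r(t-t_2)-\nu(\kappa_s-\omega),
\end{equation}
where either $t_2=t_1$, or level $s$ of $j$ is in contact at $t_2$.

Start at $(v,t')=(i,t)$. Let $t^*$ be the latest time in $[t_1,t']$ that is $t_1$, or a contact time of level $s$ at $v$, or a time strictly before $t'$ at which a packet raises $y_v^s$. It exists by left-continuity and (A2). If $t^*=t'$, stop. Otherwise (P2) gives $y_v^s(t')\le y_v^s(t^*+)+r(t'-t^*)$. If no packet raises $y_v^s$ at $t^*$, stop at $(v,t^*)$.

In the remaining case, $y_v^s(t^*+)$ is the offer of a packet sent by some $u$ at a time $a\le t^*$. By (P2) and (P3), this offer is at most $y_u^s(\max\{a,t_1\})-(\kappa_s-\omega)$. Continue from $(u,\max\{a,t_1\})$. The effect times of the packets followed strictly decrease, so the procedure stops after some number $\nu$ of packets. Adding the inequalities gives \eqref{trace}.

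\emph{Step 2: comparison with node $i$.} Now let $s\ge2$. It suffices to prove $y_i^s(t)\le F(t_1,t)+\gamma(t)$ for every $t_1\le t$. Take $j,\nu,t_2$ from Step 1. By (A1), $d':=d(i,j)\le\ell\nu$. Put $t_3=t_2-d'T-X(t_2)$. From \eqref{par2},
\begin{equation}\label{ladder}
\ell(mT+\kappa_{s-1}+\omega)\le\kappa_s-\omega .
\end{equation}

Suppose first that $t_2>t_1$ and $t_3\ge t_1$. Then there is contact at $(j,t_2)$, and there is a $d'$-chain from $i$ to $j$ in $[t_3,t_2)$ (empty if $j=i$). By \eqref{chain} for level $s-1$,
\[
y_j^s(t_2)=mt_2-y_j^{s-1}(t_2)\le\underline y^s(t_3)+mX(t_2)+d'(mT+\kappa_{s-1}+\omega).
\]
Insert this in \eqref{trace}, and use \eqref{ladder} and then \eqref{gamma}:
\[
y_i^s(t)\le\underline y^s(t_3)+mX(t_2)+r(t-t_2)\le\underline y^s(t_3)+2r(t-t_3)+\gamma(t)\le F(t_1,t)+\gamma(t).
\]

Otherwise $t_2=t_1$ or $t_3<t_1$. In both cases $t_2-t_1\le d'T+X(t_2)$. Also
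\[
y_j^s(t_2)\le y_j^s(t_1)+m(t_2-t_1).
\]
This is trivial if $t_2=t_1$. If there is contact at $t_2$, it follows from $y_j^s(t_2)\le mt_2-y_j^{s-1}(t_1)$ and (P1). Applying \eqref{space} at time $t_1$, we obtain
\[
y_j^s(t_2)\le y_i^{s-2}(t_1)+\nu(\kappa_{s-1}-\omega+\ell mT)+mX(t_1)+mX(t_2).
\]
By \eqref{gamma}, each of the last two terms is at most $\frac12[\gamma(t)+r(t-t_1)]$. Hence \eqref{trace} and \eqref{ladder} give
\[
y_i^s(t)\le y_i^{s-2}(t_1)+2r(t-t_1)+\gamma(t)\le F(t_1,t)+\gamma(t).
\]

\section{Proof of Lemma~\ref{lm4}}

Lemma~\ref{lm3} gives $g_k-2\gamma\le q_k\le g_{k-1}$, and the rest of \eqref{qg} follows. So $q_k$ and $Z_k$ vanish for $t\le t_0$. On a bounded interval only finitely many $q_\nu$ are nonzero, so $Z_k$ is locally Lipschitz. If $Z_k(t)=0$, then $q_k(t)\le4\gamma(t)$, and hence $g_k(t)\le6\gamma(t)$.

Fix a time at which $\gamma$ and all $\bar y^s$, $q_\nu$ and $Z_\nu$ are differentiable; almost every time is such. At this time the rate bounds of Lemma~\ref{lm3}a) hold. We first show that
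\begin{equation}\label{qdot}
\dot q_\nu\le2r,\qquad\text{and}\qquad \dot q_\nu\le4r-m\ \text{ if }q_\nu>0\text{ and }g_\nu>\gamma .
\end{equation}
If $q_\nu=0$, its derivative is zero. If $q_\nu>0$, then $\bar y^{2\nu}$ and $\bar y^{2\nu+1}$ are not both at their lower barriers, since
\[
\underline y^{2\nu}+\underline y^{2\nu+1}-mt=mt-y_i^{2\nu-1}-y_i^{2\nu}\le0 .
\]
Thus $\dot q_\nu\le2r+m-m$. If moreover $g_\nu>\gamma$, then Lemma~\ref{lm3}b) and (P1) give
\[
\bar y^{2\nu}>y_i^{2\nu}-g_\nu=mt-y_i^{2\nu+1}\ge\underline y^{2\nu},\qquad
\bar y^{2\nu+1}>y_i^{2\nu+1}-g_\nu=\underline y^{2\nu+1}.
\]
Both rates are then at most $2r$, which proves \eqref{qdot}.

If $Z_k=0$, both sides of \eqref{drift} are zero. Let $Z_k>0$, and let $\nu\ge k$ attain the maximum in \eqref{qZ}. The function $Z_k-(q_\nu+q_{\nu+1}-4\gamma)$ is nonnegative and vanishes at the time considered. Therefore
\[
\dot Z_k=\dot q_\nu+\dot q_{\nu+1}-4\dot\gamma\le\dot q_\nu+6r\le8r .
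\]
Also $q_{\nu+1}\le g_\nu\le q_\nu+2\gamma$ and $q_\nu+q_{\nu+1}>4\gamma$, so $q_\nu>0$.

Suppose finally that $Z_{k+1}>0$. We claim that $g_\nu>\gamma$. If $\nu=k$, note that some $\nu'\ge k+1$ has $q_{\nu'}>\gamma$, so $g_k\ge g_{\nu'-1}\ge q_{\nu'}>\gamma$. If $\nu>k$, comparison with the index $\nu-1$ gives
\[
q_{\nu+1}\ge q_{\nu-1}\ge g_{\nu-1}-2\gamma\ge q_\nu-2\gamma .
\]
Together with $q_\nu+q_{\nu+1}>4\gamma$, this yields $g_\nu\ge q_{\nu+1}>\gamma$. So \eqref{qdot} gives $\dot Z_k\le10r-m$, which is \eqref{drift} in this case.

\section{Proof of Theorem~\ref{th1}}

Use \eqref{skew} with $k=S_i(t)$. Then $g_k(t)\le6\gamma(t)$ by Lemma~\ref{lm4}, and $mX(t)\le\gamma(t)/2$ by \eqref{gamma}. This gives \eqref{main}.

Since $Z_{k+1}\le Z_k$, we have $S_i>k$ exactly when $Z_k>0$. Let $A_k$ be the measure of $\{Z_k>0\}\cap[0,t]$. Integrating \eqref{drift} gives $0\le Z_k(t)\le8rA_k-(m-2r)A_{k+1}$. Now $r\le2\rho$ and $m-2r=\mu-r\ge24\mu/25$, so
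\begin{equation}\label{ratio}
\frac{8r+2\rho}{m-2r}\le\theta .
\end{equation}
Hence $A_{k+1}\le\theta A_k$, and $A_1\le t$.

\section{Proof of Theorem~\ref{th2}}

Write $Z_k(t;t_0)$ for $Z_k(t)$ in the execution started at $t_0$. Replace $t_0$ by $t_0-h$, where $h\ge0$. By Lemma~\ref{lm1}c), both barriers in \eqref{ybar} change by amounts in $[0,\rho h]$ for even $s$, and in $[-\rho h,0]$ for odd $s$. The same then holds for $\bar y^s$. So $q_\nu$ changes by at most $\rho h$, while $\gamma$ does not change. Thus $u\mapsto Z_k(0;-u)$ is $2\rho$-Lipschitz. As it is nonnegative, its derivative vanishes almost everywhere on its zero set. Therefore, for almost every $u$,
\begin{equation}\label{back}
\frac{d}{du}Z_k(0;-u)\ge-2\rho\,I\{Z_k(0;-u)>0\}.
\end{equation}

Shift the environment, the starting time and the observation time together by $h$. This adds $h$ to all levels. It leaves $y^s$ and $\bar y^s$ unchanged for even $s$, and adds $mh$ to them for odd $s$. So it leaves $q_\nu$, $\gamma$ and $Z_k$ unchanged. By stationarity, $Z_k(u;0)$ and $Z_k(0;-u)$ have the same law.

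For $u\ge0$, put $f_k(u)=E\{Z_k(u;0)\}$ and $\pi_k(u)=P\{Z_k(u;0)>0\}$. The mean is finite, since $Z_k(u;0)\le2g_0(u)\le2\rho u$. Integrate \eqref{back} and \eqref{drift} over $[u_1,u_2]\subset[0,\infty)$ and take expectations:
\[
-2\rho\int_{u_1}^{u_2}\pi_k\,du\ \le\ f_k(u_2)-f_k(u_1)\ \le\ \int_{u_1}^{u_2}\big[8r\pi_k-(m-2r)\pi_{k+1}\big]\,du .
\]
The interval is arbitrary, so \eqref{ratio} gives $\pi_{k+1}\le\theta\pi_k$ almost everywhere. Hence $\pi_k\le\theta^{k-1}$ almost everywhere. The paths of $Z_k$ are continuous, so $\pi_k$ is lower semicontinuous by Fatou's lemma. The bound therefore holds at every $u\ge0$.

\section{Proof of Lemma~\ref{lm5}}

Fix a shortest path of length $d$. We construct a chain along it backwards, starting with the deadline $u=t$. On the current arc, take the last heard broadcast whose actual time $t^*$ is less than $u-\bar\delta-\bar\xi$. Its packet has $b<u$ and $a\ge t^*-\bar\xi$. Use $t^*-\bar\xi$ as the deadline for the preceding arc.

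Each step consumes $\bar\delta+2\bar\xi\le2\bar\delta$, plus an exponential time of rate at least $\lambda$. The senders are distinct, so these exponential times are independent. Their sum $\Gamma$ satisfies $E\{e^{\lambda\Gamma/2}\}\le2^d$. By the choice of $T$,
\[
P\{\Gamma>d(T-2\bar\delta)+z\}\le(3\Delta)^{-d}e^{-\lambda z/2},\qquad z\ge0.
\]
The definition of $X_i(t)$ requires at most $2\Delta^d$ chains of length $d$. Hence
\[
P\{X_i(t)>z\}\le2\sum_{d\ge1}3^{-d}e^{-\lambda z/2}=e^{-\lambda z/2}.
\]

Put $t_\nu=t-(\nu+1)/\lambda$ for $\nu\ge0$. On $[t_\nu,t_\nu+1/\lambda]$ we have $X_i\le X_i(t_\nu)+1/\lambda$. So $\gamma_i(t)>2m(1+2x)/\lambda$ requires $X_i(t_\nu)>2x/\lambda+r\nu/(2m\lambda)$ for some $\nu$. The probability of this is at most $\sum_{\nu\ge0}e^{-x-r\nu/(4m)}\le(1+4m/r)e^{-x}$.

\section{Proof of Theorem~\ref{th3}}

By Lemma~\ref{lm5}, $\gamma_i(0)$ is finite with probability one, so Theorem~\ref{th2} applies. Since $T\ge\max\{2\bar\delta,1/\lambda\}$, we have $m/\lambda\le\kappa\le2\varepsilon+2mT$.

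a) Here $\theta=1/2$, $m\le52\rho$ and $m/r\le51$. In particular $\kappa\le104\sigma$. Put
\[
k=\lceil x/\ln2\rceil+2,\qquad \eta=\frac{2m}{\lambda}(1+2x+2\ln410).
\]
At any fixed time, each of the events $\{S_i>k\}$ and $\{\gamma_i>\eta\}$ has probability at most $e^{-x}/2$. (At negative times $S_i=1$.) Outside these events, \eqref{main} gives, for all $v\ne i$,
\[
|L_v(t)-L_i(t)|\le d(v,i)\,[\beta+(2k+3)\kappa+7\eta].
\]
This proves the first inequality. Integrating it over $x$ proves the second.

For the third, let $h=8\eta/\mu$, so that $rh\le0.32\eta$. With probability at least $1-e^{-x}$, we have $Z_k(t-h)=0$ and $\gamma(t)\le\eta$. Assume this. On $[t-h,t]$ we then have $\gamma\le1.32\eta$ and $q_k\le4\gamma(t-h)+2rh$. Lemma~\ref{lm4} gives
\[
g_k(t-h)<8\eta,\qquad g_k+mX\le10\eta\ \text{ on }[t-h,t].
\]

Let $K=k+1+\lceil5\eta/\kappa\rceil$ and $s\ge2K$. Let $s_0\in\{2k,2k+1\}$ have the parity of $s$. Consider a packet from $j$ that takes effect at $i$ at a time $b\in[t-h,t)$. By (P1)--(P3) and \eqref{space}, its offer to level $s$ is at most
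\begin{align*}
y_j^{s_0+2}(b)-\kappa_s+\omega
&\le y_i^{s_0}(b)+\kappa_{2k+2}+mX(b)-\kappa_s\\
&\le y_i^s(b)+g_k(b)+mX(b)-(s-2k-2)\kappa\ \le\ y_i^s(b).
\end{align*}
So levels $2K$ and $2K+1$ of node $i$ do not jump during $[t-h,t)$. While $g_K>0$, neither of them is in contact, and $g_K$ decreases at rate at least $\mu$. Since $g_K(t-h)<8\eta=\mu h$, it follows that $g_K(t)=0$. Thus $N_i(t)\le K\le C(1+x)$.

b) Here $\theta=1/(2\ell^4)$, and $\kappa_s\le\ell^s(\beta+(s+1)\kappa)$ by induction. Theorem~\ref{th2} gives
\[
E\{\kappa_{2S_i(t)+2}^2\}\le\sum_{k\ge1}\theta^{k-2}\ell^{4k+4}\big(\beta+(2k+3)\kappa\big)^2\le C\ell^{12}(\beta+\kappa)^2 .
\]
Also $m\le52\ell^4\rho$, so $\kappa\le104\ell^4\sigma$ and $m/r\le52\ell^4$. Lemma~\ref{lm5} therefore bounds $E\{\gamma_i(t)^2\}$ by $\sigma^2$ times a constant depending only on $\ell$. Now apply \eqref{main}.

\section{Proofs of Corollaries~\ref{cor1} and~\ref{cor2}}

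\emph{Corollary~\ref{cor1}.} Here $X=\gamma=0$ at every node. Let $M(t)=\max_jy_j^0(t)$. No offer to level $0$ exceeds $M$, so $M$ grows at rate at most $\rho$. By \eqref{chain}, every $j$ satisfies
\[
y_j^0(t)\ge M(t-DT)-D(\kappa_0+\omega)\ge M(t)-D\kappa_1 .
\]
Apply \eqref{trace} with $s=1$ and $t_1=0$. Level $1$ is in contact at time $0$ at every node, so $y_j^1(t_2)=mt_2-y_j^0(t_2)$ in either case. Hence
\[
g_0(t)\le M(t)-M(t_2)+D\kappa_1-\mu(t-t_2)\le D\kappa_1,
\]
and $Z_1\le2D\kappa_1$.

Suppose that $Z_{k+1}(t)>0$, and let $t'$ be the last zero of $Z_{k+1}$ before $t$. By \eqref{drift}, $Z_{k+1}(t)\le8r(t-t')$ and $(m-10r)(t-t')\le Z_k(t')$. Since $m-10r\ge16\mu/25$, we have $8r/(m-10r)\le\theta$. Thus $\sup Z_{k+1}\le\theta\sup Z_k$. Finally $g_k\le q_k\le Z_k\le2D\kappa_1\theta^{k-1}$, and \eqref{skew} completes the proof.

\emph{Corollary~\ref{cor2}.} We give the actual execution a different past. No actual packet is sent before $t_1=-\bar\xi-1$. Choose $t_0<t_1$ so that $\rho(t_1-t_0)$ exceeds the spread of the values $H_j(t_1)$. Redefine the clocks on $[t_0,t_1]$, with constant drifts in $[1,1+\rho]$, so that they all agree at $t_0$ and keep their values at $t_1$. Keep the actual packets, and place periodic fictitious packets before $t_0$ only.

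The execution that starts at $t_0$ from this common clock value satisfies (A3) with $\beta=0$, and it agrees with the actual one for $t\ge0$. Theorem~\ref{th1} applies to it, with its own functions $\tilde X_i$ and $\tilde\gamma_i$. After some finite time $t_2$, all chains in the definition of $X_i$ can be formed from packets sent after $\bar\delta$. So $\tilde X_i=X_i$ on $[t_2,\infty)$, and
\[
\tilde\gamma_i(t)\le\max\{\gamma_i(t),\ \tilde\gamma_i(t_2)-r(t-t_2)\}=\gamma_i(t)
\]
for all large $t$. A finite initial interval does not affect upper density.

\section{Proof of Theorem~\ref{th4}}

In a), c) and d), all offsets are zero and all delays equal $\delta_0$. Suppose that node $i$, and every node from which information has reached it by time $t$, has drift $\alpha$. Then $i$ has the same observations as when all drifts equal $\alpha$, so $L_i(t)=\alpha t$ by (V2). Information crosses a given path of $\nu$ arcs by time $t$ only if a sum of $\nu$ independent exponential times of rate $\lambda$ is at most $t$. By Markov's inequality for the Poisson law, this has probability at most $\lambda t/\nu$.

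a) Take drifts $1$ and $1+\rho$. With probability $e^{-2\lambda t}$, neither node has broadcast by time $t$, and the error is $\rho t$.

b) We use the shifting argument of \cite{ll}; see also \cite{fgk}. Let both drifts be $1$. In scenario A the offsets are $(0,0)$, and the delays on the arcs $(1,2)$ and $(2,1)$ are $\delta_0+\varepsilon_0$ and $\delta_0$. In scenario B the offsets are $(0,\varepsilon_0)$, and the two delays are exchanged. Give node $1$ the same broadcast times in both. Obtain those of node $2$ in B by moving its broadcasts in A earlier by $\varepsilon_0$ and discarding negative times.

With probability $e^{-\lambda\varepsilon_0}\ge e^{-1}$, nothing is discarded. Each node then has the same observations in A and B, as functions of its local time. So $L_1^B(t)=L_1^A(t)$, while $L_2^B(t)=L_2^A(t+\varepsilon_0)\ge L_2^A(t)+\varepsilon_0/2$ by (V1). By Minkowski's inequality, one of the two root mean square errors is at least $e^{-1/2}\varepsilon_0/4\ge\varepsilon_0/7$.

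c) Take a path of $2\nu$ nodes, with $\nu=\lceil8\lambda t\rceil$. Give one half drift $1$ and the other half drift $1+\rho$. With probability at least $3/4$, neither end has received information from the opposite half by time $t$. The ends then differ by $\rho t$. By Minkowski's inequality, the root mean square errors of the $2\nu-1\le17\lambda t$ links sum to at least $\sqrt3\rho t/2$. One of them is therefore at least $\rho/(20\lambda)$.

d) Take two directed cycles of length $\ell+1$ with one common node $v$. Give one cycle drift $1$, and the remaining nodes drift $1+\rho$. Both in-neighbors of $v$ are at distance $\ell$ from $v$. With probability at least $3/4$, neither has received information from $v$ by time $t=\ell/(8\lambda)$. Their clocks then differ by $\rho t$. So one of the two arcs entering $v$ has root mean square error at least $\sqrt3\rho t/4\ge\rho\ell/(20\lambda)$.

\end{document}
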